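\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the Bayesian optimal performance of 1-bit compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 1-bit compressed sensing, a sparse vector is estimated from the signs of its random projections. Xu, Kabashima and Zdeborov\'a computed the free energy and the optimal mean squared error of this problem by the replica method. They concluded that, for Gaussian non-zero entries and many measurements, not knowing the support costs nothing at leading order. Their formula was later established by adaptive interpolation. We give a short, self-contained proof of the formula and of its consequence. The signs are exchanged one at a time for a Gaussian observation of the signal, whose strength solves a one-dimensional minimization. The minimum is asymptotically conserved, which gives both bounds at once. The argument treats the noiseless sign directly and needs only a second moment of the prior. It also shows that the known-support error is reached whenever the non-zero entries have a density.
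\end{abstract}

\maketitle

\section{Introduction}

\textit{Compressed sensing} (CS) uses the sparsity of a signal to recover it from few linear measurements \cite{Donoho,CRT}. In \textit{1-bit CS} \cite{BB}, only the sign of each measurement is stored. The observer of a signal $\vm x\in\mathbb R^N$ is thus given an $M\times N$ matrix $\vm\Phi$ and the vector $\vm y=\sgn(\vm\Phi\vm x)$, and tries to find the direction of $\vm x$.

Xu, Kabashima and Zdeborov\'a \cite{XKZ} studied the best possible reconstruction for Gaussian $\vm\Phi$ and a known i.i.d.\ prior. They first observed that the normalized posterior mean of the direction minimizes the mean squared error (MSE). This is the only statement they label a theorem. Its proof takes one line, which we recall and do not claim to improve. Their main result is the evaluation of the minimum: a replica formula for the free energy and the MSE as $M/N\to\alpha$, and the law ${\rm MSE}\simeq1.9258\,\rho^2/\alpha^2$ for large $\alpha$ when a fraction $\rho$ of the entries are Gaussian and the rest vanish. An observer who is told the support obeys the same law. This evaluation is the subject of the present paper.

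The replica calculation is not rigorous. Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{BKMMZ} proved the formula, for a wide class of channels and matrices, by adaptive interpolation \cite{BM}. Their proof introduces two auxiliary channels and steers them by differential equations whose flows must satisfy a Jacobian condition. It obtains overlap concentration on average over a perturbation, and matches two bounds through sup--inf identities. The noiseless sign and unbounded priors are then reached by successive approximations. Chen and Xia \cite{ChenXia} gave another proof through weak solutions of a Hamilton--Jacobi equation, for bounded priors and smooth noisy channels. A recent short argument for Bayesian inference \cite[Appendix B]{CCM} rests on a joint convexity property of Gaussian channels, and is given for such channels.

Our proof has one auxiliary channel, of strength $r$. With $k$ signs present, we minimize over $r$ the mutual information plus an explicit price for the $M-k$ missing signs. For $k=M$ the minimum is the free energy, and for $k=0$ it is the replica formula. Minimality prevents the estimation error from dropping abruptly just above the optimal $r$. This determines the entropy of the next sign, which turns out to equal its price, so the minimum does not move. No differential equation, Gaussian interpolation of $\vm\Phi$, smoothing of the sign, truncation of the prior or exchange of extrema is needed.

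Several ideas are borrowed. Summing the entropies of successive labels is classical in learning theory \cite{HKS}. Reeves and Pfister \cite{RP} added one measurement at a time to solve linear CS under a single-crossing condition. Our minimum is a Hopf--Lax expression, and the principle that concentration holds at a point of contact comes from Mourrat's Hamilton--Jacobi approach \cite{Mourrat,DM}; see \cite{ChenMourrat} for perceptrons. Camilli \textit{et al} \cite{CCGM} exchange patterns for a Gaussian field along an adaptive path, and obtain a one-sided bound of the same inf--sup form for bounded Lipschitz losses. The contribution here is the two-sided conservation argument at finite $N$, together with the short proofs of the two lemmas that it uses.

Section 2 states the results. Section 3 computes the entropy of one additional sign. Section 4 deduces the free energy and the MSE, and section 5 treats large $\alpha$. Section 6 concludes. Two one-dimensional calculations are left to the appendices.

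\section{Problem setup and optimal performance}

Let $\xi_1,\dots,\xi_N$ be independent copies of a variable $\xi$ with law
\begin{equation}
P=(1-\rho)\delta_0+\rho\tilde P,\qquad 0<\rho\le1,
\end{equation}
where $\tilde P$ has a finite second moment and no atom at $0$. Signs and directions do not depend on scale. We therefore normalize $\E\xi^2=1$ and put $\vm x=(\xi_i)/\sqrt N$, so that $|\vm x|^2\to1$ in $L^1$. Let $\vm u=\vm x/|\vm x|$, with the convention $\vm u=(1,\dots,1)/\sqrt N$ if $\vm x=0$. The measurements are
\begin{equation}
y_\mu=\sgn(\vm\phi_\mu\cdot\vm u),\qquad \mu=1,\dots,M,
\end{equation}
where the rows $\vm\phi_\mu$ of $\vm\Phi$ are standard Gaussian vectors, independent of each other and of $\vm x$. Posterior means are written $\av{\cdot}$. A reconstruction is a unit vector $\hat{\vm u}(\vm y,\vm\Phi)$, and its error is ${\rm MSE}(\hat{\vm u})=\E[\,|\hat{\vm u}-\vm u|^2\mid\vm\Phi]$.

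\begin{theorem}[\cite{XKZ}]
Every reconstruction satisfies
\begin{equation}
{\rm MSE}(\hat{\vm u})\ge{\rm MSE^{Bayes}}\equiv2\,\E\big[\,1-|\av{\vm u}|\;\big|\;\vm\Phi\big],
\label{bayes}
\end{equation}
with equality when $\hat{\vm u}$ points along $\av{\vm u}$.
\end{theorem}
\begin{proof}
$\av{|\hat{\vm u}-\vm u|^2}=2-2\hat{\vm u}\cdot\av{\vm u}\ge2-2|\av{\vm u}|$, with equality in the stated case.
\end{proof}

The limit of (\ref{bayes}) involves two scalar problems. The first is the estimation of $\xi$ from $\sqrt r\,\xi+z$, with $z$ standard Gaussian. We denote its mutual information by $F_0(r)$ and its minimum MSE by $v_0(r)$. The second is the prediction of the sign of a standard Gaussian variable when a fraction $v$ of its variance is hidden. The entropy of that sign is
\begin{equation}
G(v)=\int{\rm D}t\;h\Big(H\Big(t\sqrt{(1-v)/v}\Big)\Big),\qquad G(0)=0 .
\end{equation}
Here ${\rm D}t=\gamma(t){\rm d}t$, $\gamma$ is the standard Gaussian density (in any dimension), $H(t)=\int_t^\infty{\rm D}z$, and $h$ is the binary entropy in nats. We check in \ref{appG} that
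\begin{equation}
G'(v)=\frac1{\sqrt{2\pi v}}\int{\rm D}z\;\ell\big(\sqrt{1-v}\,z\big),\qquad \ell=\gamma/H,
\label{Gprime}
\end{equation}
and that $G$ is continuous, strictly increasing and strictly concave on $[0,1]$. In particular $G'(1)=1/\pi$, and $G'(v)\sim C/\sqrt v$ as $v\to0$, where
\begin{equation}
C=\int\frac{{\rm d}z}{(2\pi)^{3/2}}\frac{e^{-z^2}}{H(z)}\approx0.3603 .
\end{equation}

The price of $sN$ missing signs will be
\begin{equation}
K(s,r)=\max_{0\le v\le1}\{sG(v)-rv/2\},\qquad s,r\ge0 .
\end{equation}
For $s>0$ the maximizer $w(s,r)$ is unique. It equals $1$ if $r\le2s/\pi$, and solves $2sG'(w)=r$ otherwise. It is thus a continuous non-increasing function of $r/s\in[0,\infty]$ that vanishes at infinity, and
\begin{equation}
\partial_sK=G(w),\qquad\partial_rK=-w/2,\qquad K(0,r)=K(s,\infty)=0 .
\label{K}
\end{equation}
Define
\begin{equation}
f(\alpha)=\min_{0\le r\le\infty}\{F_0(r)+K(\alpha,r)\},
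\label{RS}
\end{equation}
where values at $r=\infty$ are limits. Let $r_*$ be any minimizer, and put $v_*=w(\alpha,r_*)$.

\begin{theorem}\label{main}
Let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The free energy $-N^{-1}\log P(\vm y|\vm\Phi)$ converges to $f(\alpha)$ in $L^1$.
\item[(ii)] The function $f$ is concave. Wherever it is differentiable, hence for all but countably many $\alpha$,
\begin{equation}
{\rm MSE^{Bayes}}\to2\big(1-\sqrt{1-v_*}\big)\quad\text{in probability.}
\label{MSE}
\end{equation}
For every $\alpha$, either $(r_*,v_*)=(\infty,0)$ or
\begin{equation}
v_*=v_0(r_*),\qquad r_*=2\alpha G'(v_*).
\label{saddle}
\end{equation}
\item[(iii)] If $\tilde P$ has a density, the upper and lower limits in $N$ of $\E\,{\rm MSE^{Bayes}}$ are both
\begin{equation}
(1+o(1))\Big(\frac{\rho}{2C\alpha}\Big)^2\simeq\frac{1.9258\,\rho^2}{\alpha^2}\qquad\text{as }\alpha\to\infty .
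\label{asym}
\end{equation}
The same holds when the support of $\vm x$ is revealed to the observer.
\end{enumerate}
\end{theorem}

The substitution $m=\rho(1-v)$, $\hat m=r/\rho$ turns (\ref{RS})--(\ref{saddle}) into the free energy, the MSE and the saddle-point equations of \cite{XKZ}. When those equations have several solutions, (\ref{RS}) selects the right one. The values of $\alpha$ excluded in (ii) are first-order transitions, where the limiting MSE jumps.

\section{Entropy of one additional measurement}

Let the data $\mathcal D$ consist of $(\vm\phi_\mu,y_\mu)_{\mu\le k}$ and the side observation $\vm Y=\sqrt{rN}\,\vm x+\vm z$, where $\vm z$ is an independent standard Gaussian vector. From now on $\av{\cdot}=\E[\,\cdot\mid\mathcal D]$. Write $p(\vm y,\vm Y)$ for the joint density of the $k$ signs and $\vm Y$ given the rows, and $P_N$ for the law of $\vm x$. The information density is
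\begin{align}
L_k(r)&=\log\frac{\gamma(\vm z)}{p(\vm y,\vm Y)}\nonumber\\
&=-\log\int P_N({\rm d}\vm x')\,e^{-\frac{rN}2|\vm x-\vm x'|^2-\sqrt{rN}\,\vm z\cdot(\vm x-\vm x')}\prod_{\mu\le k}\Theta(y_\mu\vm\phi_\mu\cdot\vm u'),
\label{L}
\end{align}
where $\Theta$ is the unit step function and $\vm u'$ is the direction of $\vm x'$. Put
\begin{equation}
F_k(r)=N^{-1}\E L_k(r),\qquad\vm b=\av{\vm x},\qquad v_k(r)=\E|\vm x-\vm b|^2 .
\end{equation}
Then $NF_k(r)$ is the mutual information between $\vm x$ and $\mathcal D$. For $k=0$ we recover the scalar functions of section 2, while $L_M(0)=-\log P(\vm y|\vm\Phi)$.

We use three standard facts. First, for a vector $\vm X$ with finite second moment, the derivative in $\tau$ of the mutual information $I(\vm X;\sqrt\tau\vm X+\vm z)$ is half the minimum MSE \cite{GSV}. Applied conditionally on the rows and signs, this gives
\begin{equation}
F_k'(r)=v_k(r)/2 .
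\label{IMMSE}
\end{equation}
The function $v_k$ is non-increasing, and linear estimation from $\vm Y$ gives $v_k(r)\le1/(1+r)$.

Second, let $\vm\phi$ be a fresh row and $\sigma(\vm\phi)=\av{\sgn(\vm\phi\cdot\vm u)}$. By the chain rule,
\begin{equation}
N\big(F_{k+1}(r)-F_k(r)\big)=e_k(r)\equiv\E\,h\Big(\frac{1+\sigma}2\Big).
\label{chain}
\end{equation}
This is the conditional entropy of a new sign. It lies in $[0,\log2]$ and is non-increasing in $k$.

Third, if $X$ has density $p$ and $q$ is another probability density, then $\log^+t\le t$ gives
\begin{equation}
\E\log^+\frac{q(X)}{p(X)}\le1 .
\label{code}
\end{equation}
This is a form of the competitive optimality of the Shannon code \cite{CT}.

In the next two lemmas $k$ and $r$ may depend on $N$, and $N$ may run along a subsequence.

\begin{lemma}\label{conc}
If $k=O(N)$ and $r=O(1)$, then $L=L_k(r)$ satisfies $\E|L-\E L|=o(N)$.
\end{lemma}

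\begin{proof}
Deleting the $\mu$-th factor in (\ref{L}) changes $L$ by the logarithm of the conditional probability of $y_\mu$ given the rest of $\mathcal D$. This change has second moment at most $2\max_{0<t\le1}t\log^2t<2$. Also $\nabla_{\vm z}L=\sqrt{rN}(\vm x-\vm b)$. The Efron--Stein and Gaussian Poincar\'e inequalities \cite{BLM}, applied at fixed $\vm x$, bound the variance by the sum of these second moments:
\begin{equation*}
\E\,{\rm Var}(L\mid\vm x)\le2k+rNv_k(r)=O(N).
\end{equation*}

It remains to treat $g(\vm x)=\E[L\mid\vm x]$, which is a symmetric function of the entries. Take two independent signals, sort the entries of each, and apply the same uniformly random permutation to both. The resulting vectors $\vm x,\tilde{\vm x}$ each have law $P_N$, and $g(\vm x),g(\tilde{\vm x})$ are independent. Moreover $\E|\vm x-\tilde{\vm x}|^2\to0$. Indeed, both empirical quantile functions converge almost everywhere to the quantile function of $P$ and have the same mean square as it, so they converge in $L^2$.

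Observe both signals with the same rows and the same $\vm z$, and mark the quantities of the second by a tilde. Then $\E|\vm Y-\tilde{\vm Y}|^2=o(N)$. A given sign differs with probability $\angle(\vm u,\tilde{\vm u})/\pi$, so the Hamming distance $d$ between $\vm y$ and $\tilde{\vm y}$ has $\E d=o(N)$. Now
\begin{equation*}
L-\tilde L=\log\frac{p(\tilde{\vm y},\tilde{\vm Y})}{p(\tilde{\vm y},\vm Y)}+\log\frac{p(\tilde{\vm y},\vm Y)}{p(\vm y,\vm Y)} .
\end{equation*}
The function $\log p(\tilde{\vm y},\cdot)+|\cdot|^2/2$ is convex, and the gradient of $\log p(\tilde{\vm y},\cdot)$ at $\tilde{\vm Y}$ is $-\E[\vm z\mid\tilde{\mathcal D}]$. The first term is therefore at most
\begin{equation*}
\big|\E[\vm z\mid\tilde{\mathcal D}]\big|\,|\vm Y-\tilde{\vm Y}|+\tfrac12|\vm Y-\tilde{\vm Y}|^2,
\end{equation*}
which has mean $o(N)$. For the second, let $q$ be the density obtained from $p$ by flipping each sign independently with probability $\varepsilon<1/2$. Since $q(\vm y,\vm Y)\ge\varepsilon^d(1-\varepsilon)^kp(\tilde{\vm y},\vm Y)$, that term is at most
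\begin{equation*}
\log^+\frac{q(\vm y,\vm Y)}{p(\vm y,\vm Y)}+d\log\frac1\varepsilon+2k\varepsilon .
\end{equation*}
Using (\ref{code}), and letting $N\to\infty$ and then $\varepsilon\to0$, we get $\E(L-\tilde L)^+=o(N)$. Finally, $\E|g-\E g|\le\E|g(\vm x)-g(\tilde{\vm x})|\le\E|L-\tilde L|=2\E(L-\tilde L)^+$.
\end{proof}

The coupling step is a pathwise relative of the Wasserstein continuity of entropy \cite{PW}. We can now compute $e_k(r)$ whenever $v_k$ has no abrupt drop just above $r$. Let
\begin{equation}
\bar v_k(r,\eta)=\frac2\eta\big(F_k(r+\eta)-F_k(r)\big),
\end{equation}
which by (\ref{IMMSE}) is the average of $v_k$ over $[r,r+\eta]$.

\begin{lemma}\label{cavity}
Suppose that $k=O(N)$ and
\begin{equation}
v_k(r)\to v,\qquad\lim_{\eta\downarrow0}\,\liminf_{N\to\infty}\bar v_k(r,\eta)=v .
\label{nojump}
\end{equation}
Then $|\vm b|^2\to1-v$ in probability, and $e_k(r)\to G(v)$.
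\end{lemma}

\begin{proof}
Let $\Sigma$ be the posterior covariance of $\vm x$, and $\lambda$ its largest eigenvalue. We first show that
\begin{equation}
|\vm x-\vm b|^2\to v\quad\text{and}\quad\lambda\to0\qquad\text{in }L^1.
\label{two}
\end{equation}
For $v=0$ this is immediate, since $\E\lambda\le\E\,{\rm tr}\,\Sigma=v_k(r)$. For $v>0$, $r$ is bounded because $v_k(r)\le1/(1+r)$. Fix $\eta>0$, and put $\tau=\eta N$ and $\delta=v_k(r)-\bar v_k(r,\eta)\ge0$. Make one more observation $\vm Y'=\sqrt\tau\,\vm x+\vm z'$ with fresh Gaussian noise, and set
\begin{equation*}
\Delta=\log\frac{\gamma(\vm z')}{p(\vm Y'|\mathcal D)},\qquad
R=\log\frac{p(\vm Y'|\mathcal D)}{\gamma(\vm Y'-\sqrt\tau\,\vm b)} .
\end{equation*}
By (\ref{L}), $L_k(r)+\Delta$ has the law of $L_k(r+\eta)$. Hence $\E\Delta=\tau\bar v_k(r,\eta)/2$, and Lemma \ref{conc} gives $\E|\Delta-\E\Delta|=o(N)$. On the other hand,
\begin{equation}
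\Delta+R=\frac\tau2|\vm x-\vm b|^2+\sqrt\tau\,\vm z'\cdot(\vm x-\vm b).
\label{split}
\end{equation}
Taking means gives $\E R=\tau\delta/2$, so $\E|R|\le\tau\delta/2+2$ by (\ref{code}). The last term of (\ref{split}) has $L^1$ norm at most $\sqrt\tau$. Therefore
\begin{equation*}
\E\big|\,|\vm x-\vm b|^2-v_k(r)\big|\le2\delta+o(1).
\end{equation*}
Since the Gaussian law maximizes entropy at given covariance, we also have
\begin{equation*}
\tau\bar v_k(r,\eta)=2\E\Delta\le\E\log\det(1+\tau\Sigma)\le\tau\big(v_k(r)-\E\lambda\big)+\log(1+\tau).
\end{equation*}
Here we used $\log(1+t)\le t$ for all eigenvalues but the largest, and Jensen's inequality for that one. Thus $\E\lambda\le\delta+o(1)$. Letting $N\to\infty$ and then $\eta\to0$ proves (\ref{two}).

Let $\vm x'$ be a posterior sample, independent of $\vm x$ given $\mathcal D$, with direction $\vm u'$. The variables $\vm b\cdot(\vm x-\vm b)$ and $\vm x\cdot(\vm x'-\vm b)$ have conditional second moments at most $\lambda|\vm b|^2$ and $\lambda|\vm x|^2$, so both have $L^1$ norm at most $\sqrt{\E\lambda}$. With (\ref{two}) and $|\vm x|^2\to1$, this yields
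\begin{equation}
|\vm b|^2,\quad\vm u\cdot\vm b,\quad\vm u\cdot\vm u'\ \to\ 1-v\qquad\text{in probability.}
\label{overlaps}
\end{equation}

Put $\hat{\vm b}=\vm b/|\vm b|$ (a fixed unit vector if $\vm b=0$), and compare $\sigma$ with
\begin{equation*}
\tilde\sigma(\vm\phi)=\int{\rm D}t\;\sgn\big(\sqrt{1-v}\,\vm\phi\cdot\hat{\vm b}+\sqrt v\,t\big),
\end{equation*}
for which $\E\,h((1+\tilde\sigma)/2)=G(v)$ exactly. Centred jointly Gaussian variables $U,V$ with correlation $c$ satisfy Sheppard's formula $\E[\sgn U\sgn V]=\frac2\pi\arcsin c$. Expanding the square, we obtain
\begin{equation*}
\E(\sigma-\tilde\sigma)^2=\frac2\pi\,\E\Big[\arcsin(\vm u\cdot\vm u')-2\arcsin\big(\sqrt{1-v}\,\vm u\cdot\hat{\vm b}\big)+\arcsin(1-v)\Big].
\end{equation*}
By (\ref{overlaps}) all three arguments tend to $1-v$, so the right-hand side tends to zero. As $h$ is uniformly continuous, $e_k(r)\to G(v)$.
\end{proof}

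\section{Performance assessment by a conservation law}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $0\le k\le M$, put $s_k=(M-k)/N$ and
\begin{equation}
A_k=\min_{0\le r\le N}\{F_k(r)+K(s_k,r)\},
\label{A}
\end{equation}
and let $r_k$ be a minimizer. Then $A_M=F_M(0)$ and $A_0\to f(\alpha)$. In view of Lemma \ref{conc}, it suffices to show that $A_M-A_0\to0$.

Use $r_k$ as a trial point for $A_{k+1}$, and $r_{k+1}$ as a trial point for $A_k$. By (\ref{K}), (\ref{chain}) and $e_{k+1}\le e_k$,
\begin{equation}
e_{k+1}(r_{k+1})-G(w(s',r_{k+1}))\le N(A_{k+1}-A_k)\le e_k(r_k)-G(w(s'',r_k))
\label{sandwich}
\end{equation}
for some $s',s''\in(s_{k+1},s_k)$. Both ends are at most $\log2$ in absolute value. By bounded convergence, we need only show that they tend to zero for $k=\lfloor tN\rfloor$ with $t\in(0,\alpha)$ fixed. After passing to subsequences, this follows from the claim that
\begin{equation*}
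s_k\to s>0\ \text{ and }\ r_k\to r\in[0,\infty]\quad\text{imply}\quad e_k(r_k)\to G(w(s,r)).
\end{equation*}

If $r=\infty$, then $v_k(r_k)\to0$, and (\ref{nojump}) holds with $v=0=w(s,\infty)$. If $r<\infty$, then for fixed $\eta>0$ and large $N$,
\begin{equation}
w(s_k,r_k+\eta)\le\bar v_k(r_k,\eta)\le v_k(r_k)\le w(s_k,r_k).
\label{contact}
\end{equation}
The first inequality holds because $r_k+\eta$ does no better than $r_k$ in (\ref{A}). The last is the stationarity condition if $r_k>0$, and reads $v_k(0)\le1$ if $r_k=0$. Since $w$ is continuous, (\ref{contact}) gives (\ref{nojump}) with $v=w(s,r)$. In both cases Lemma \ref{cavity} proves the claim.
\end{proof}

The MSE is read off from the slope of $f$.

\begin{proof}[Proof of Theorem \ref{main}(ii)]
The function minimized in (\ref{RS}) has derivative $(v_0(r)-w(\alpha,r))/2$, which is negative on $(0,2\alpha/\pi]$. Hence $r_*>2\alpha/\pi$, and (\ref{saddle}) holds if $r_*$ is finite.

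Since $F_k(r)$ is concave in $k$, part (i) shows that $f$ is concave. Suppose that it is differentiable at $\alpha$. The function $\beta\mapsto F_0(r_*)+K(\beta,r_*)$ touches $f$ from above at $\alpha$, so $f'(\alpha)=G(v_*)$. Moreover $0\le F_k(r)-F_k(0)\le r/2$, and $e_M(r)$ lies between the backward and forward difference quotients of $F_k(r)$ in the variable $k/N$. Thus
\begin{equation}
e_M(\varepsilon_N)\to f'(\alpha)=G(v_*)\qquad\text{whenever }0\le\varepsilon_N\to0 .
\label{slope}
\end{equation}

By Helly's selection theorem, every subsequence has a further one along which the monotone functions $v_M$ converge pointwise, say to $v_\infty$. Put $v=v_\infty(0+)$, and let $\varepsilon_N\to0$ so slowly that $v_M(\varepsilon_N)\to v$. Since $\bar v_M(\varepsilon_N,\eta)\ge v_M(2\eta)$ for large $N$, condition (\ref{nojump}) holds. Lemma \ref{cavity} and (\ref{slope}) give $G(v)=G(v_*)$, so $v=v_*$. As $\E|\vm u-\vm x|\to0$, the lemma also gives $|\av{\vm u}_{\varepsilon_N}|\to\sqrt{1-v_*}$ in probability, where the subscript indicates the strength of the side observation.

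It remains to remove that observation. Averaging over the fresh row alone gives $\E_{\vm\phi}[\vm\phi\,\sigma(\vm\phi)]=\sqrt{2/\pi}\,\av{\vm u}$. Also, $e_M(0)-e_M(\varepsilon_N)$ is the mean relative entropy between the two predictive laws of the new sign. Bessel's and Pinsker's inequalities therefore yield
\begin{equation*}
\frac2\pi\,\E\big|\av{\vm u}_{\varepsilon_N}-\av{\vm u}_0\big|^2\le\E(\sigma_{\varepsilon_N}-\sigma_0)^2\le2\big(e_M(0)-e_M(\varepsilon_N)\big),
\end{equation*}
which tends to zero by (\ref{slope}). Hence $|\av{\vm u}_0|\to\sqrt{1-v_*}$ in probability. This variable is bounded, so (\ref{bayes}) gives (\ref{MSE}).
\end{proof}

\section{Results for large measurement ratios}

If $\tilde P$ has a density, then
\begin{equation}
r\,v_0(r)\to\rho\qquad\text{as }r\to\infty .
\label{dim}
\end{equation}
This is due to Wu and Verd\'u \cite{WV}; a proof is included in \ref{appv}.

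\begin{proof}[Proof of Theorem \ref{main}(iii)]
By (\ref{IMMSE}) and (\ref{dim}), $F_0(\infty)=\infty$, so $r_*$ is finite. As $\alpha\to\infty$, we have $r_*>2\alpha/\pi\to\infty$, and (\ref{saddle}) becomes
\begin{equation*}
v_*\sim\rho/r_*,\qquad r_*\sim2C\alpha/\sqrt{v_*} .
\end{equation*}
Thus $\sqrt{v_*}\sim\rho/(2C\alpha)$. Since $2(1-\sqrt{1-v_*})\sim v_*$, this proves (\ref{asym}) along the points of differentiability of $f$. The other values of $\alpha$ are squeezed between nearby such points, because $\E\,{\rm MSE^{Bayes}}$ is non-increasing in $M$.

If the support is revealed and has size $n$, the observer faces the same problem in dimension $n$ with prior $\tilde P$. By the law of large numbers, $M/n\to\alpha/\rho$. The pair $(\rho,\alpha)$ is therefore replaced by $(1,\alpha/\rho)$, which leaves (\ref{asym}) unchanged.
\end{proof}

For Gaussian $\tilde P$, this is the saturation found in \cite{XKZ}. For Laplace $\tilde P$, the numerical curves in that paper were read as showing an asymptotic gap between known and unknown support. Part (iii) shows that the ratio of the two errors tends to one in that case too.

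\section{Summary}

We have proved the replica formula for the free energy and the optimal MSE of noiseless 1-bit CS under the hypotheses of \cite{XKZ}, and deduced that the known-support error is reached at leading order for large $\alpha$. The proof follows the single quantity (\ref{A}) as signs are added. Its minimizer satisfies (\ref{contact}), which is exactly the condition needed to compute the entropy of the next sign.

The argument uses the Gaussian law of the rows and the binary output, and gives no rate of convergence. For other channels and matrix ensembles, the general theorem of \cite{BKMMZ} is still needed. We have not examined the message passing algorithm or the replica analysis of $l_1$-reconstruction that also appear in \cite{XKZ}.

\appendix

\section{Derivation of (\ref{Gprime})}
\label{appG}

Continuity of $G$ follows from dominated convergence. Put $a=\sqrt{(1-v)/v}$ and $\Lambda(t)=\log(H(-t)/H(t))$. Then $(h\circ H)'=-\gamma\Lambda$ and $\Lambda'(t)=\ell(t)+\ell(-t)$. Substituting $t=\sqrt v\,z$ and integrating by parts, we find
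\begin{align*}
\frac{{\rm d}G}{{\rm d}a}=-\int{\rm D}t\;t\,\gamma(at)\Lambda(at)
&=-\frac v{\sqrt{2\pi}}\int{\rm D}z\;z\,\Lambda\big(\sqrt{1-v}\,z\big)\\
&=-\frac{2v\sqrt{1-v}}{\sqrt{2\pi}}\int{\rm D}z\;\ell\big(\sqrt{1-v}\,z\big).
\end{align*}
Multiplying by ${\rm d}a/{\rm d}v=-1/(2v^{3/2}\sqrt{1-v})$ gives (\ref{Gprime}).

The inverse Mills ratio $\ell$ is positive, grows at most linearly, and is convex on $\mathbb R$ \cite{Sampford}. Hence $c\mapsto\int{\rm D}z\,\ell(cz)$ is continuous, even and convex, and so is non-decreasing for $c\ge0$. It follows that $G'$ is positive and strictly decreasing, with the stated behaviour at $0$ and $1$.

\section{Asymptotic form of $v_0$}
\label{appv}

With $Y=\sqrt r\,\xi+z$, the quantity $r\,v_0(r)$ is the minimum MSE for estimating $z$ from $Y$. As $r\to\infty$, the error of the estimator $Y\mathbf 1_{\{|Y|\le T\}}$ tends to $\rho+(1-\rho)\E[z^2\mathbf 1_{\{|z|>T\}}]$. Letting $T\to\infty$ gives $\limsup r\,v_0(r)\le\rho$.

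Conversely, revealing whether $\xi=0$ can only lower the error. Thus $r\,v_0(r)\ge\rho(1-\E\zeta^2)$, where $\zeta=\E[z\mid Y]$ and its moments are computed for $\xi$ of law $\tilde P$. Writing $\tilde P(\cdot)$ for the density and using $\int{\rm D}z\,z=0$, we have
\begin{equation*}
\E|\zeta|=\int{\rm d}t\,\Big|\int{\rm D}z\;z\,\tilde P\big(t-z/\sqrt r\big)\Big|
\le\int{\rm D}z\;|z|\,\big\|\tilde P\big(\cdot-z/\sqrt r\big)-\tilde P\big\|_{L^1}.
\end{equation*}
This tends to zero because translation is continuous in $L^1$. Since $\E\zeta^4\le\E z^4=3$, we get $\E\zeta^2\to0$, and (\ref{dim}) follows.

\end{document}
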